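\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\scrN}{\mathscr N}
\newcommand{\bfd}{\mathbf d}
\newcommand{\bfl}{\mathbf l}
\newcommand{\bfJ}{\mathbf J}
\newcommand{\bfL}{\mathbf L}
\newcommand{\bfN}{\mathbf N}
\newcommand{\bfe}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

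\title{Lifetime analysis for neural networks trained via\\ stochastic gradient descent: exponential bounds\\ and a logarithmic threshold for the learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overall error bound of Jentzen and Welti for stochastic gradient descent (SGD) does not depend on the number of training steps, and it requires that the untrained networks compete with the trained ones. We ask how many iterates of one SGD trajectory are usable, that is, bounded and accurate. We show for every rectified network architecture with hidden layers, every non-affine Lipschitz target, arbitrarily small bounded label noise, and all non-increasing learning rates $\gamma_n\le1$ that the expected number of usable iterates among the first $N$ is at most $\exp(C\gamma_N^{-\rho})$. Training therefore fails in the long run even for learning rates which tend to zero, if they do so slowly. For one hidden layer we obtain $\rho=1$, and this is optimal: for non-degenerate realisable targets the lifetime at constant learning rate $\gamma$ is $\exp(\Theta(1/\gamma))$, and the learning rates $\gamma/\ln n$ exhibit a phase transition in $\gamma$. The lower bound holds at every depth, but for several hidden layers we do not determine the optimal exponent $\rho$.
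\end{abstract}

\begin{center}
stochastic gradient descent, dying neurons, label noise,\\ learning rate schedules, lower error bounds
\end{center}

\tableofcontents

\section{Introduction}

A full error analysis for the training of deep neural networks (DNNs) has to say which of the many networks computed during training is returned. In Jentzen \& Welti~\cite[Theorem~1.1]{JW} (cf.\ also \cite{JR}) stochastic gradient descent (SGD) is started $K$ times from a uniformly distributed point of a hypercube and is run for $N$ steps. An iterate is a candidate if it lies in the hypercube and its step number belongs to a prescribed set $\bfN$. The candidate with the smallest empirical risk is returned. The error bound does not involve $N$, and $\bfN$ is required to contain $0$, because the proof uses only the untrained networks.

One might regard this requirement as an artefact and expect that a trajectory which has found a good network keeps supplying good candidates. This suggests the question studied here: \emph{how many iterates of one trajectory lie in the hypercube and have a small error?} We call this number the lifetime of the trajectory. The following theorem summarises our answer.

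\begin{theorem}\label{thm:intro}
Let $d,\bfJ\in\N$, $\sigma,p_0\in(0,\infty)$, and let $\cE\colon[0,1]^d\to[\sigma,1-\sigma]$ be Lipschitz continuous and not affine. Let $(X,Y)$ and $(X^n_j,Y^n_j)$, $n,j\in\N$, be i.i.d.\ random variables in $[0,1]^d\times[0,1]$ with $\E[Y|X]=\cE(X)$ and with a Lebesgue density which is at least $p_0$ on
\begin{equation}\label{eq:tube}
\{(x,y)\in[0,1]^d\times\R\colon |y-\cE(x)|\le\sigma\}.
\end{equation}
Then there exists $\varepsilon>0$, depending only on these assumptions on $(X,Y)$ and on $\cE$, with the following property.

Let $B>0$, $\bfL\ge2$, $(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$ with $\bfl_0=d$, $\bfl_\bfL=1$, and $\bfd=\sum_{k=1}^\bfL\bfl_k(\bfl_{k-1}+1)$. For $\theta=(W_k,b_k)_{k=1}^\bfL\in\R^\bfd$ with $W_k\in\R^{\bfl_k\times\bfl_{k-1}}$, $b_k\in\R^{\bfl_k}$ and for $x\in\R^d$ let
\begin{equation}\label{eq:net}
h_0=x,\quad z_k=W_kh_{k-1}+b_k,\quad h_k=\max\{z_k,0\},\quad \scrN_\theta(x)=\max\{\min\{z_\bfL,1\},0\}.
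\end{equation}
Let $\Theta_0$ be uniformly distributed on $[-B,B]^\bfd$ and independent of the data. For a non-increasing sequence $(\gamma_n)_{n\in\N}\subseteq(0,1]$ let $\Theta_n=\Theta_{n-1}-\gamma_n\mathcal G^n(\Theta_{n-1})$, where $\mathcal G^n$ agrees with the gradient of $\theta\mapsto\frac1\bfJ\sum_{j=1}^\bfJ|\scrN_\theta(X^n_j)-Y^n_j|^2$ wherever this gradient exists. Let
\begin{equation}\label{eq:K}
\cK=\Bigl\{\theta\in[-B,B]^\bfd\colon\int|\scrN_\theta-\cE|\,\mathrm d\P_X\le\varepsilon\Bigr\},\qquad S_N=\sum_{n=1}^N\mathbf 1_\cK(\Theta_n).
\end{equation}
\begin{enumerate}[(i)]
\item There exist $C,\rho\in[1,\infty)$, with $\rho=1$ if $\bfL=2$, such that it holds for all such learning rates and all $N\in\N$ that
\begin{equation}\label{eq:upper}
\E[S_N]\le\exp(C\gamma_N^{-\rho}).
\end{equation}
\item If $\cE$ is realised by a regular parameter vector of this architecture (cf.\ Definition~\ref{def:regular}) and $B$ is sufficiently large, then there exists $c>0$ such that it holds for all such learning rates with $\gamma_1\le c$ and all $N\in\N$ that
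\begin{equation}\label{eq:lower}
\P(S_N=N)\ge c\Bigl(1-\sum_{n=1}^N\exp(-c/\gamma_n)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

We add some explanations. The networks, the loss, the initialisation, and the error criterion are those of \cite{JW}. The assumption on the data holds, e.g., if $X$ is uniformly distributed and $Y-\cE(X)$ is independent of $X$ and uniformly distributed on $[-\sigma,\sigma]$, with $\sigma$ as small as we please. There are thus no outliers, and inside the hypercube each step has length $O(\gamma_n)$. The tolerance $\varepsilon$ does not depend on the architecture, so $\cK$ has interior points for all large networks and large $B$ (cf.\ \cite[Section~3]{JW}). Regularity means, roughly, that rescaling neurons is the only infinitesimal way to change the parameters without changing the function. For $\bfL=2$ it holds whenever the output weights are non-zero and the kinks are distinct hyperplanes meeting $(0,1)^d$. Regular networks exist at every depth (cf.\ Lemma~\ref{lem:examples}).

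Theorem~\ref{thm:intro} has three consequences (cf.\ Corollaries~\ref{cor:constant}--\ref{cor:checkpoints}). First, at a constant learning rate $\gamma$ the expected lifetime is finite, and for one hidden layer and regular targets its logarithm has the exact order $1/\gamma$. Second, for the learning rates $\gamma(\ln n)^{-\alpha}$ with $\alpha<1/\rho$ the usable iterates almost surely have density zero. For one hidden layer and regular targets the critical decay is $\gamma/\ln n$: for large $\gamma$ the density is zero, and for small $\gamma$ all iterates are usable with positive probability. Third, the hypothesis $0\in\bfN$ in \cite{JW} cannot be dropped.

The theorem also has limitations. For $\bfL\ge3$ our exponent $\rho$ is large and depends on the architecture, and we do not know whether $\rho=1$ is admissible. Moreover, we make no statement about the error of iterates outside the hypercube, which the algorithm in \cite{JW} discards.

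The closest earlier lower bounds rely on neurons which are inactive \emph{at initialisation} (cf.\ Cheridito, Jentzen, \& Rossmannek~\cite{CJR}, who treat the algorithm of \cite{JW} for very deep and comparatively narrow networks, and \cite{DHJ,LSSK}). They do not constrain a trajectory which starts well, whereas \eqref{eq:upper} holds for every starting point, including global minimisers (cf.\ Theorem~\ref{thm:main}). Dereich, Graeber, \& Jentzen~\cite{DGJ} prove non-convergence of the iterates for non-vanishing learning rates, which is compatible with fluctuations around a minimiser for all time. The loss of neurons through noise has been observed in experiments and studied in simplified models (cf.\ \cite{CHNY,Demon}). The scales $\exp(1/\gamma)$ and $1/\ln n$ are familiar from simulated annealing (cf.\ Hajek~\cite{Hajek88}) and from large deviations for SGD with smooth objectives and non-degenerate noise (cf.\ \cite{AIMM}). In annealing a slow decay guarantees success. Here it guarantees failure.

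The proof of \eqref{eq:upper} uses that a neuron of the first layer which is inactive on the whole cube remains so. The difficulty is to reach such a state. The noise acts only along gradients of the network output, and the direction of a step can be prescribed only at inputs where the graph of the network is inside the thin tube \eqref{eq:tube}. For one hidden layer we carry a kink along the tube until it leaves the cube. For several hidden layers we train on two inputs which approach each other. This makes the slope grow faster than the squared norm of the parameters, until one step suffices to switch off a neuron.

The article is organised as follows. Section~\ref{sec:basics} collects notation and elementary facts. Sections~\ref{sec:shallow} and~\ref{sec:deep} contain the two constructions. Section~\ref{sec:stable} treats SGD near regular minimisers. In Section~\ref{sec:life} we combine these results and prove Theorem~\ref{thm:intro}.

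\section{Basics on DNNs and on SGD}\label{sec:basics}

In this section we recall the rescaling symmetry of rectified networks and the associated balance law (cf.\ Du, Hu, \& Lee~\cite{DHL}), and we explain how the data can steer SGD. From now on we fix data and an architecture as in Theorem~\ref{thm:intro}. We write $\|\cdot\|$ for Euclidean and Frobenius norms. The letters $c,C$ denote positive constants which may change from line to line and never depend on the learning rates.

\subsection{Activation patterns and rescalings}

\begin{definition}[Patterns]
Let $f_\theta(x)=z_\bfL$ be the unclipped output in \eqref{eq:net}. A pattern is a tuple $A=(A_1,\dots,A_{\bfL-1})$ of diagonal matrices $A_k\in\{0,1\}^{\bfl_k\times\bfl_k}$. We set
\[
z^A_1=W_1x+b_1,\qquad z^A_{k+1}=W_{k+1}A_kz^A_k+b_{k+1},\qquad f^A=z^A_\bfL,\qquad g^A=\nabla_\theta f^A.
\]
These are polynomials in $(\theta,x)$. The pattern at $(\theta,x)$ is given by $(A_k)_{ii}=\mathbf 1_{\{z_{k,i}>0\}}$, and $g(\theta,x)$ denotes $g^A(\theta,x)$ for this pattern.
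\end{definition}

For the pattern $A$ at $(\theta,x)$ we have $f^A(\theta,x)=f_\theta(x)$. If $\delta$ denotes the $b_1$-component of $g^A$, then the $W_1$-component is $\delta x^\top$ and $\nabla_xf^A=W_1^\top\delta$. The vector $\delta$ depends only on $A$ and $\theta$, and $\delta_i=0$ if $(A_1)_{ii}=0$.

\begin{definition}[Rescalings]
For a hidden neuron $j$ let $U_j\in\R^{\bfd\times\bfd}$ be the diagonal matrix with entry $1$ at the bias and the incoming weights of $j$, entry $-1$ at its outgoing weights, and entry $0$ elsewhere. For a real vector $u=(u_j)_j$ let $U(u)=\sum_ju_jU_j$. Let $D(\theta)=(\frac12\ip\theta{U_j\theta})_j$.
\end{definition}

\begin{lemma}\label{lem:balance}
It holds that $f_{e^{U(u)}\theta}=f_\theta$ and $g(e^{U(u)}\theta,x)=e^{-U(u)}g(\theta,x)$. If $\xi$ is a linear combination of vectors $g(\theta,x)$, then $D(\theta+\xi)=D(\theta)+D(\xi)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:balance}]
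The map $e^{U(u)}$ multiplies the preactivation of neuron $j$ by $e^{u_j}$. It therefore preserves the pattern and every $f^A$. Differentiating $f^A(e^{U(u)}\theta,x)=f^A(\theta,x)$ in $\theta$ gives the second identity. Differentiating in $u_j$ gives $\ip{g(\theta,x)}{U_j\theta}=0$, which implies the last claim.
\end{proof}

\subsection{The SGD recursion}

We work with the recursion
\begin{equation}\label{eq:sgd}
\begin{split}
\Theta_n&=\Theta_{n-1}+\frac1\bfJ\sum_{j=1}^\bfJ\eta^n_j\,\mathbf 1_{(0,1)}\bigl(f_{\Theta_{n-1}}(X^n_j)\bigr)\,g(\Theta_{n-1},X^n_j),\\
\eta^n_j&=2\gamma_n\bigl(Y^n_j-f_{\Theta_{n-1}}(X^n_j)\bigr),
\end{split}
\end{equation}
where $\Theta_0$ is independent of the data and otherwise arbitrary. We omit the index $n$ when a single step is considered.

\begin{lemma}\label{lem:gradient}
The process in Theorem~\ref{thm:intro} satisfies \eqref{eq:sgd} almost surely.
\end{lemma}
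\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Let $\Pi(\theta)$ be the product of all polynomials $z^A_{k,i}(\theta,0)$, $k\le\bfL$, and $f^A(\theta,0)-1$. No factor is zero, since each contains a bias with coefficient one. If $\Pi(\theta)\ne0$, then for almost every $x$ no preactivation vanishes and $f_\theta(x)\notin\{0,1\}$. The loss is then almost surely differentiable at $\theta$, and the step is given by \eqref{eq:sgd}. For fixed inputs the new parameter vector is an affine function of the labels, and it equals $\theta$ for the labels $f_\theta(X_j)$. The new value of $\Pi$ is thus a non-zero polynomial in the labels and is almost surely non-zero. Since $\Pi(\Theta_0)\neq0$ almost surely, induction finishes the proof.
\end{proof}

Neuron $i$ of the first layer is \emph{dead} if $z_{1,i}\le0$ on $[0,1]^d$. Let $\nu(\theta)\le\bfl_1$ be the number of dead neurons. Their incoming parameters are not changed by \eqref{eq:sgd}, so $\nu(\Theta_n)$ is non-decreasing. Let
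\[
\cA(\theta)=\{x\in[0,1]^d\colon|f_\theta(x)-\cE(x)|\le\sigma/2\}.
\]
On $\cA(\theta)$ we have $0<f_\theta<1$. A step from $\theta$ with inputs in $\cA(\theta)$ therefore changes $z_{1,i}(x)$ by
\begin{equation}\label{eq:first}
\frac1\bfJ\sum_{j=1}^\bfJ\eta_j\,\delta_i(X_j)\,(1+\ip{X_j}x),
\end{equation}
where $\delta(X_j)$ is the $b_1$-component of $g(\theta,X_j)$. Note that $1+\ip{X_j}x\ge1$ on the cube.

\begin{lemma}\label{lem:steer}
\begin{enumerate}[(i)]
\item If $\gamma_n\in[\gamma,\Gamma]$, then the pairs $(X^n_j,\eta^n_j)$ are, given the past, i.i.d.\ with a density which is at least $p_0/(2\Gamma)$ on $\cA(\Theta_{n-1})\times[-\gamma\sigma,\gamma\sigma]$.
\item Suppose that for each of boundedly many steps we prescribe, depending on the past, an event of conditional probability $\pi_n>0$. If $\prod_n\pi_n\ge\pi$ whenever all these events occur, then they all occur with probability at least $\pi$.
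\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:steer}]
For $(x,\eta)$ in the set in (i) the point $(x,f_{\Theta_{n-1}}(x)+\eta/(2\gamma_n))$ belongs to \eqref{eq:tube}. This gives (i). For (ii) observe that the product of the indicator functions of the events, each divided by $\pi_n$, has expectation one.
\end{proof}

\subsection{Exposed and vulnerable parameter vectors}

\begin{definition}[Exposed]
We call $\theta$ exposed if there is a closed segment in $(0,1)^d$ on which $|f_\theta-\cE|<\sigma/4$ and on which $f_\theta$ is not affine.
\end{definition}

\begin{definition}[Vulnerable]\label{def:vuln}
Let $\rho\ge1$. We call $\theta^*$ $\rho$-vulnerable if there are a neighbourhood $\cU$ of $\theta^*$ and $C\ge1$, $\gamma_*\in(0,1]$ such that, whenever $0<\gamma\le\gamma_*$, $m=\lceil C\gamma^{-\rho}\rceil$, $\gamma_1,\dots,\gamma_m\in[\gamma,\Gamma]$, and $\Theta_0=\theta\in\cU$, it holds that
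\[
\P\bigl(\nu(\Theta_m)>\nu(\theta)\bigr)\ge\Bigl(\frac\gamma{2\Gamma}\Bigr)^{m}.
\]
\end{definition}

This property persists if $C$ or $\rho$ is increased or $\gamma_*$ is decreased.

\begin{lemma}\label{lem:exposed}
There exists $\varepsilon>0$, depending only on $d,\sigma,p_0,\cE$, such that every $\theta$ with $\int|\scrN_\theta-\cE|\,\mathrm d\P_X\le\varepsilon$ is exposed.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:exposed}]
Assume that $\theta$ is not exposed and let $s=\sigma/4$. The density of $X$ is at least $2\sigma p_0$, so it suffices to bound $\|\scrN_\theta-\cE\|_{L^1([0,1]^d)}$ from below. If $|\scrN_\theta-\cE|<s$ on $(0,1)^d$, then $\scrN_\theta=f_\theta$ is affine there, and $\cE$ has positive $L^1$-distance from the affine functions.

Otherwise choose $x_0\in(0,1)^d$ with $|\scrN_\theta(x_0)-\cE(x_0)|\ge s$. For $x\in(0,1)^d$ and $t\in[0,1]$ let $\varphi_x(t)=(\scrN_\theta-\cE)(x_0+t(x-x_0))$. Let $\Lambda$ be $\sqrt d$ times the Lipschitz constant of $\cE$. On each component $I$ of $\{|\varphi_x|<s\}$ the network is affine in $t$, with slope at most $2s/|I|+\Lambda$ in modulus. Hence $\varphi_x$ has Lipschitz constant at most $2(s+\Lambda)/|I|$ on $I$. At the left endpoint of $I$ we have $|\varphi_x|=s$. Therefore $|\varphi_x|\ge s/2$ on a fraction $q=s/(4(s+\Lambda))$ of $I$. It follows that $|\varphi_x|\ge s/2$ on a subset of $[q/2,1]$ of measure at least $q/2$. Integration over $x$ yields
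\[
\frac{qs}4\le\int_{q/2}^1\int_{[0,1]^d}|\varphi_x(t)|\,\mathrm dx\,\mathrm dt\le(2/q)^d\,\|\scrN_\theta-\cE\|_{L^1([0,1]^d)}.\qedhere
\]
\end{proof}

\section{Analysis of networks with one hidden layer}\label{sec:shallow}

In this section we kill a neuron in $O(1/\gamma)$ steps. Samples just on the active side of its kink push the kink forward. Samples on the inactive side return the output to the tube without affecting the neuron. The number of pushes is bounded as in the perceptron convergence theorem (cf.\ Novikoff~\cite{Novikoff}).

\begin{proposition}\label{prop:shallow}
If $\bfL=2$, then every exposed $\theta^*$ is $1$-vulnerable.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
In this proof we write $f_\theta(x)=b+\sum_la_l\max\{z_l(x),0\}$ with $z_l(x)=\ip{w_l}{(x,1)}$, and we let $Q(\theta)=1+\|\theta\|^2+b^2$ and $\tau=\gamma\sigma$.

\emph{Step 1: the effect of one step.} Consider a step $\theta\to\theta'$ with all $X_j\in\cA(\theta)$ and all $\varsigma\eta_j\in[\tau/2,\tau]$ for some $\varsigma\in\{-1,1\}$. We call it a step of sign $\varsigma$. There is a constant $C_0$, depending only on $d$ and $\cE$, such that $f_\theta-\cE$ is $C_0Q(\theta)$-Lipschitz and such that for all $x\in[0,1]^d$
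\begin{equation}\label{eq:onestep}
\tau/2\le\varsigma\bigl(f_{\theta'}(x)-f_\theta(x)\bigr)\le C_0\tau Q(\theta),\qquad Q(\theta')\le Q(\theta)+4\tau+C_0\tau^2Q(\theta).
\end{equation}
Indeed, $\varsigma(b'-b)\ge\tau/2$ and $\varsigma(a_l'-a_l)\ge0$, and \eqref{eq:first} gives $\varsigma a_l(z_l'(x)-z_l(x))\ge0$. The contribution of neuron $l$ changes by
\[
(a_l'-a_l)\max\{z_l'(x),0\}+a_l\bigl(\max\{z_l'(x),0\}-\max\{z_l(x),0\}\bigr),
\]
and both terms have sign $\varsigma$ or vanish. This proves the lower bound. The upper bounds follow from $\|g(\theta,x)\|^2\le(d+1)Q(\theta)$ and $\ip{\nabla Q(\theta)}{g(\theta,X_j)}=4f_\theta(X_j)\in(0,4)$.

\emph{Step 2: choice of constants.} Since $\theta^*$ is exposed, there is a neuron $i$ with $a_i^*\ne0$ whose preactivation changes sign on a segment in $(0,1)^d$ on which $|f_{\theta^*}-\cE|<\sigma/4$. Let $\alpha=|a_i^*|$, $\omega=\|w_i^*\|$, $T=21\omega/\alpha$, $\ell=(2^d+1)\sqrt d$, $C_1=5+12C_0$, and
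\[
R=2\bigl[(Q(\theta^*)+4)\exp(C_1(T+\ell))\bigr]^{1/2}.
\]
Let $s\in(0,1/R)$ be sufficiently small in terms of these quantities. Choose points $x_0,\dots,x_M\in[0,1]^d$, among them all vertices of the cube, with $\|x_{k+1}-x_k\|\le s$ and $\sum_k\|x_{k+1}-x_k\|\le\ell$. We take $x_0,x_1$ on the above segment with $z_i^*(x_0)<0<z_i^*(x_1)$. Choose a closed ball $\cB\subseteq[0,1]^d$ centred at $x_0$ and a neighbourhood $\cU$ of $\theta^*$ such that on $\cU$
\begin{gather*}
z_i<0\text{ on }\cB,\qquad z_i(x_1)\ge z_i^*(x_1)/2,\qquad|f_\theta(x_0)-\cE(x_0)|\le\sigma/4,\\
|a_i|\ge3\alpha/4,\qquad\|w_i\|\le2\omega,\qquad Q\le Q(\theta^*)+1.
\end{gather*}
Finally, let $\gamma_*$ be sufficiently small.

\emph{Step 3: the strategy.} Start with $k=0$. While $k<M$, compute $r=f_\theta(x_k)-\cE(x_k)$ and $\zeta=z_i(x_{k+1})$ for the current $\theta$ and apply the first applicable rule.
\begin{itemize}
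\item \emph{Correction.} If $|r|>\sigma/4$, prescribe a step of sign $-\operatorname{sgn}r$ with inputs in $(1-s)x_k+s\cB$.
\item \emph{Move.} If $\zeta\le0$, replace $k$ by $k+1$. This uses no SGD step.
\item \emph{Push.} Otherwise prescribe a step of sign $-\operatorname{sgn}a_i$, with inputs within distance $\zeta/(2R)$ of $x_{k+1}$, after which none of $z_i(x_0),\dots,z_i(x_M)$ lies in $(0,\tau^2)$.
\end{itemize}

\emph{Step 4: the strategy terminates.} We show by induction along the run that
\begin{equation}\label{eq:boot}
\|\theta\|\le R,\qquad|a_i|\ge\alpha/2,\qquad z_i(x_k)\le0,\qquad|r|\le3\sigma/8,
\end{equation}
and that at most $T/\tau-1$ pushes have been made. Under \eqref{eq:boot} we have $\zeta\le Rs$. All prescribed inputs are thus within distance $2\sqrt d\,s$ of $x_k$, and they lie in $\cA(\theta)$ because $s$ is small.

The inputs of a push satisfy $0<z_i(X_j)\le2Rs$. By \eqref{eq:first} a push lowers $z_i$ by at least $\tau\alpha/4$ on the whole cube. It changes $a_i$ by at most $2Rs\tau$. It increases $\|w_i\|^2$ by at most $(d+1)R^2\tau^2$, since the term linear in the $\eta_j$ is negative. The inputs of a correction satisfy $z_i(X_j)<0$, so a correction leaves $(a_i,w_i)$ unchanged. In particular, $z_i$ never increases on the cube.

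After $n\le T/\tau$ pushes we thus have $|a_i|\ge3\alpha/4-2RsT\ge\alpha/2$ and $\|w_i\|\le3\omega$. Comparing the two bounds $-3\omega\le z_i(0)\le2\omega-n\tau\alpha/4$ yields $n\le20\omega/(\alpha\tau)\le T/\tau-1$.

Pushes and moves occur only if $|r|\le\sigma/4$, and every action changes $r$ by at most $\sigma/8$. Hence $|r|\le3\sigma/8$ persists. By \eqref{eq:onestep} each step increases $Q$ by at most $5\tau$, and each correction lowers $|r|$ by at least $\tau/2$. Consequently the quantity $\cL=Q+12|r|$ drops by at least $\tau$ in a correction. It grows by a factor of at most $1+C_1\tau$ in a push and of at most $1+C_1\|x_{k+1}-x_k\|$ in a move. Thus $\cL\le R^2/4$, which closes the induction.

The increases of $\cL$ add up to at most $C_1(T+\ell)R^2$. There are therefore at most $C/\gamma$ corrections, and the run reaches $k=M$ within $C/\gamma$ steps. Then $z_i\le0$ at all vertices. So neuron $i$, which was not dead initially, is dead.

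\emph{Step 5: the probability.} By Lemma~\ref{lem:steer}(i) a correction has conditional probability at least $(c\gamma/\Gamma)^\bfJ$. In a push each new value $z_i(x_l)$ is an affine function of $\eta_1$ whose slope has modulus at least $\alpha/(2\bfJ)$. The last requirement in the rule thus excludes a set of values of $\eta_1$ of measure at most $2(M+1)\bfJ\tau^2/\alpha\le\tau/4$. So a push has conditional probability at least $(c\zeta^d\gamma/\Gamma)^\bfJ$.

For fixed $k$ the values of $\zeta$ at the pushes lie in $[\tau^2,1]$ and are at least $\tau\alpha/4$ apart. Hence
\[
\sum_{\text{pushes}}\ln(1/\zeta)\le M\Bigl(2\ln(1/\tau)+\frac4{\tau\alpha}\int_0^1\ln(1/t)\,\mathrm dt\Bigr)\le\frac C\gamma.
\]
By Lemma~\ref{lem:steer}(ii) the run has probability at least $(\gamma/\Gamma)^{C/\gamma}e^{-C/\gamma}$. Enlarging $C$ finishes the proof.
\end{proof}

\section{Analysis of networks with several hidden layers}\label{sec:deep}

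The main result of this section is Proposition~\ref{prop:deep}. Its proof rests on an energy estimate for training on two approaching inputs. The iterates may cross kinks at every step, so a Taylor expansion of single steps is not available. In continuous time one would use the chain rule along curves (cf.\ Bolte \& Pauwels~\cite{BP}). Lemma~\ref{lem:windows} serves as a quantitative substitute.

\subsection{A decomposition of discrete paths}

\begin{lemma}\label{lem:windows}
Let $\kappa\in(0,1]$ and let $\zeta(0),\dots,\zeta(n)$ be vectors with $\|\zeta(t+1)-\zeta(t)\|_\infty\le1$. Call an interval $[p,q]\subseteq[0,n]$ with integers $p<q$ good if every coordinate $j$ satisfies
\begin{equation}\label{eq:good}
\min_{p\le t\le q}|\zeta_j(t)|>1\qquad\text{or}\qquad\max\{|\zeta_j(p)|,|\zeta_j(q)|\}\le\kappa(q-p).
\end{equation}
If at most $m$ coordinates ever enter $[-1,1]$, then there are non-overlapping good intervals which cover $[0,n]$ up to a set of length at most $m\kappa n+(8/\kappa^2)^m$.
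\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:windows}]
We use induction on $m$ and write $C_m=(8/\kappa^2)^m$. For $m=0$ take the whole interval. For $m\ge1$ call the coordinates which enter $[-1,1]$ critical. Let $h=\lceil C_{m-1}/\kappa\rceil$, and let $Z$ be the set of times at which all critical coordinates have modulus at most $h+1$.

If $Z\ne\emptyset$, the interval $[\min Z,\max Z]$ is good or is shorter than $(h+1)/\kappa$. In the second case we discard it. The rest of $[0,n]$ consists of at most two intervals. We cut them into blocks of length $h$ and discard the remainders. The discarded length is at most $(h+1)/\kappa+2h\le4h/\kappa\le C_m$.

Each block contains a time outside $Z$. Hence one critical coordinate avoids $[-1,1]$ on the whole block. By the induction hypothesis the block is covered up to length $(m-1)\kappa h+C_{m-1}\le m\kappa h$. Summing over the blocks proves the claim.
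\end{proof}

\subsection{Training on two approaching inputs}

\begin{proposition}\label{prop:deep}
If $\bfL\ge3$, then every exposed $\theta^*$ is $\rho$-vulnerable for some $\rho\ge1$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:deep}]
\emph{Step 1: notation.} There is a point of $(0,1)^d$ at which $|f_{\theta^*}-\cE|<\sigma/4$ and near which $f_{\theta^*}$ is not constant. Close to it we find $x_1,x_2\in(0,1)^d$ with $f_{\theta^*}(x_1)\ne f_{\theta^*}(x_2)$ such that $x_2-x_1$ is a multiple of a standard basis vector $\bfe$. We may assume that, for some $\mu\in(0,\sigma/8]$ and all $\theta_0$ in a bounded neighbourhood $\cU$ of $\theta^*$, the numbers $s_i=f_{\theta_0}(x_i)$ satisfy
\begin{equation}\label{eq:levels}
|s_1-s_2|\ge4\mu\qquad\text{and}\qquad|s_i-\cE(x)|\le\sigma/4\quad\text{for all }x\in[x_1,x_2].
\end{equation}
Let $\beta=[(1+\ip{x_1}\bfe^2)/2]^{1/2}$ and note that $\beta<1$. Let $w(\theta)\in\R^\bfd$ have $W_1$-component $W_1\bfe\bfe^\top$, $b_1$-component $-\ip{x_1}\bfe W_1\bfe$, and all other components zero. This vector generates a dilation of the input. For all $A$ and $x$ we have
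\begin{equation}\label{eq:w}
\ip{g^A(\theta,x)}{w(\theta)}=\ip{x-x_1}\bfe\,\partial_\bfe f^A(\theta,x),\qquad\|w(\theta)\|^2\le2\beta^2\|W_1\|^2,
\end{equation}
where $\partial_\bfe$ is the derivative with respect to $x$ in direction $\bfe$. Let $m$ be twice the number of hidden neurons and let
\[
R=\gamma^{-2/(1-\beta)},\qquad\kappa=R^{-b},\qquad H=\lceil\kappa^{-1}(8/\kappa^2)^m\rceil,\qquad\tau=\kappa/H.
\]
We write $O^*(t)$ for a quantity of norm at most $R^at$, where $a$ does not depend on $b$, $\gamma$, or $\theta_0$. The constant $b\ge2$ is chosen larger than all of the finitely many exponents $a$ below. Afterwards $\gamma_*$ is chosen sufficiently small.

\emph{Step 2: the strategy.} We perform $n_*=H\lceil\kappa^{-1}\ln R\rceil$ rounds of two SGD steps each, so that $\ln R\le n_*\tau\le\ln R+1$. Let $\theta_n$ be the parameter vector after $n$ rounds and let
\[
x_{i,n}=x_1+e^{-n\tau}(x_i-x_1),\qquad r_{i,n}=f_{\theta_n}(x_{i,n})-s_i,\qquad V_n=\tfrac12(r_{1,n}^2+r_{2,n}^2).
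\]
In step $i\in\{1,2\}$ of the round starting at $\theta_n$ we prescribe for all $j$ that
\[
\|X_j-x_{i,n}\|\le\tau^2\qquad\text{and}\qquad|\eta_j+\tau Rr_{i,n}|\le\tau^2.
\]
Assume for the moment that
\begin{equation}\label{eq:apriori}
\|\theta_n\|\le R\qquad\text{and}\qquad|r_{1,n}|,|r_{2,n}|\le\mu.
\end{equation}
By \eqref{eq:levels} these prescriptions lie in the range of Lemma~\ref{lem:steer}(i), and
\begin{equation}\label{eq:round}
\theta_{n+1}-\theta_n=-\tau R\sum_{i=1}^2r_{i,n}\,g_{i,n}+O^*(\tau^2).
\end{equation}
Here $g_{i,n}$ is the average of the $\bfJ$ gradients used in step $i$. They are evaluated at points within distance $O^*(\tau)$ of $(\theta_n,x_{i,n})$.

By Lemma~\ref{lem:balance} each quantity $\|W_k\|^2+\|b_k\|^2-\|W_{k+1}\|^2$ changes by $O^*(\tau^2)$ per step, and thus by at most $1$ in total. Since $\bfL\ge3$, we obtain $\|W_1\|^2+\|b_1\|^2\le\|W_2\|^2+C$ and $\|W_2\|^2\le\|W_3\|^2+C$. Let $\hat\theta$ denote the part of $\theta$ belonging to the layers $2,\dots,\bfL$. For a constant $C_0$ depending only on $\cU$ the numbers $Q_n=C_0+\|\hat\theta_n\|^2$ then satisfy $2(\|W_1\|^2+\|b_1\|^2)\le Q_n$. With \eqref{eq:w} this gives
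\begin{equation}\label{eq:Q}
\|\theta_n\|^2\le2Q_n\qquad\text{and}\qquad\|w(\theta_n)\|^2\le\beta^2Q_n.
\end{equation}

\emph{Step 3: the energy estimate.} Consider a block of $H$ rounds in which \eqref{eq:apriori} holds. There is $P=O^*(1)$ such that the hidden preactivations at $(\theta_n,x_{i,n})$ differ by at most $P\tau$ from those at $(\theta_{n+1},x_{i,n+1})$ and from those at the evaluation points of $g_{i,n}$. Apply Lemma~\ref{lem:windows} to these $m$ preactivations divided by $P\tau$. Good intervals then cover all but $(m+1)\kappa H$ rounds of the block.

Let $[p,q]$ be one of them, and let $\ell=(q-p)\tau\le\kappa$, $\Delta=\theta_q-\theta_p=O^*(\ell)$, and $w=w(\theta_p)$. Let $A$ be any pattern occurring in some $g_{i,n}$ with $p\le n<q$. By \eqref{eq:good}, at both $(\theta_p,x_{i,p})$ and $(\theta_q,x_{i,q})$ each neuron either has the status given by $A$ or has a preactivation of modulus at most $P\kappa\ell$. The identity
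\[
z^A_{k+1}-z_{k+1}=W_{k+1}\bigl(A_k(z^A_k-z_k)+A_kz_k-h_k\bigr)
\]
hence shows that $f^A-f=O^*(\kappa\ell)$ at these two points. Moreover, $x_{i,q}-x_{i,p}=-\ell\ip{x_{i,p}-x_1}\bfe\bfe+O^*(\ell^2)$. Taylor's formula for the polynomial $f^A$ and \eqref{eq:w} give
\[
r_{i,q}-r_{i,p}=\ip{g^A(\theta_p,x_{i,p})}{\Delta-\ell w}+O^*(\kappa\ell).
\]
Since $g^A$ is a polynomial, the same formula holds with $g_{i,n}$ in place of $g^A(\theta_p,x_{i,p})$, for every $n$ with $p\le n<q$. Multiply it by $\tau Rr_{i,n}/\ell$ and sum over $i$ and $n$. Using \eqref{eq:round} and $r_{i,n}=\frac12(r_{i,p}+r_{i,q})+O^*(\ell)$ we obtain
\begin{equation}\label{eq:energy}
R(V_q-V_p)=-\frac{\ip\Delta{\Delta-\ell w}}\ell+O^*(\kappa\ell)\le\frac{\ell\|w\|^2}4-\frac{\|\hat\Delta\|^2}\ell+O^*(\kappa\ell).
\end{equation}
The inequality holds because $\ip\Delta{\Delta-\ell w}=\|\Delta-\ell w/2\|^2-\ell^2\|w\|^2/4$ and $\hat w=0$. In addition,
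\[
Q_q-Q_p\le2Q_p^{1/2}\|\hat\Delta\|+\|\hat\Delta\|^2\le\frac{\beta\ell}2Q_p+\frac2{\beta\ell}\|\hat\Delta\|^2+O^*(\kappa\ell).
\]
Together with \eqref{eq:Q} and \eqref{eq:energy} this shows that $\cL_n=Q_n+\frac2\beta RV_n$ satisfies
\[
\cL_q-\cL_p\le\beta\ell\cL_p+O^*(\kappa\ell).
\]
In any round $\cL$ changes by $O^*(\tau)$, and $H\tau=\kappa$. Summing over the good intervals and the uncovered rounds of a block starting at $n$ therefore gives
\begin{equation}\label{eq:block}
\cL_{n+H}\le(1+\beta\kappa)\cL_n+O^*(\kappa^2).
\end{equation}

Since $V_0=0$, we have $\cL_0\le C$. Iterating \eqref{eq:block} at most $\lceil\kappa^{-1}\ln R\rceil$ times yields $\cL_n\le CR^\beta$ at the ends of the blocks, and hence
\begin{equation}\label{eq:final}
\|\theta_n\|\le CR^{\beta/2}\qquad\text{and}\qquad|r_{i,n}|\le CR^{(\beta-1)/2}.
\end{equation}
During the next block these quantities change by $O^*(\kappa)$, so \eqref{eq:apriori} holds throughout that block. By induction the strategy is well defined, and \eqref{eq:final} holds for $n=n_*$.

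\emph{Step 4: the last step.} Let $\theta=\theta_{n_*}$. The segment $[x_{1,n_*},x_{2,n_*}]$ has length at most $1/R$, and the values of $f_\theta$ at its ends differ by at least $2\mu$. The Lipschitz constant of $f_\theta$ is $O^*(1)$. Translating the segment orthogonally by at most $R^{-C}$ thus changes the end values by at most $\mu/2$.

Each translate contains a subsegment on which $f_\theta$ passes from one end value to the other and stays between them. By \eqref{eq:levels} this subsegment lies in $\cA(\theta)$. Along it $f_\theta$ changes by at least $\mu$, of which at most $\mu/2$ comes from points with $|\partial_\bfe f_\theta|<\mu R/2$. The remaining points therefore have length at least $R^{-C}$. By Fubini's theorem and since there are only finitely many patterns, there is a set $F\subseteq\cA(\theta)$ of volume at least $R^{-C}$ on which the pattern, and hence $\delta$, is constant and on which
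\[
|\ip\delta{W_1\bfe}|=|\partial_\bfe f_\theta|\ge\mu R/2.
\]
By \eqref{eq:final} some neuron $i$ satisfies $|\delta_i|\ge cR^{1-\beta/2}$. In particular, it is not dead.

We prescribe one more step, with all $X_j\in F$ and all $-\operatorname{sgn}(\delta_i)\eta_j\in[\gamma\sigma/2,\gamma\sigma]$. By \eqref{eq:first} it lowers $z_{1,i}$ on the whole cube by at least $c\gamma R^{1-\beta/2}=c\gamma^{-1}R^{\beta/2}$. Before the step we had $z_{1,i}\le CR^{\beta/2}$ on the cube. As $\gamma$ is small, neuron $i$ is now dead.

We have used $2n_*+1\le\gamma^{-C}$ steps. By Lemma~\ref{lem:steer}(i) each has conditional probability at least $(\gamma^{C}\cdot\gamma/\Gamma)^\bfJ$. Lemma~\ref{lem:steer}(ii) now gives the bound in Definition~\ref{def:vuln} for sufficiently large $\rho$.
\end{proof}

\section{Analysis of SGD near regular minimisers}\label{sec:stable}

In this section we show that SGD stays near a suitable minimiser for an exponentially long time. The risk provides no restoring force along rescalings. In these directions we use a second order drift caused by the noise, which is the noise balance effect of Ziyin, Li, \& Ueda~\cite{ZLU}. The exit estimate itself is a standard drift argument (cf.\ Hajek~\cite{Hajek82}). Our notion of regularity is an infinitesimal version of the absence of hidden symmetries in \cite{GLR}, and the deep example below iterates a folding map as in \cite{Telgarsky}.

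\subsection{Regular parameter vectors}

\begin{definition}[Regular]\label{def:regular}
We call $\theta$ regular if the following conditions hold, where null sets refer to Lebesgue measure on $[0,1]^d$.
\begin{enumerate}[(a)]
\item For almost every $x$ no hidden preactivation vanishes.
\item No bias component of $g(\theta,\cdot)$ vanishes almost everywhere.
\item Every $v\in\R^\bfd$ with $\ip{g(\theta,\cdot)}v=0$ almost everywhere lies in the span of the vectors $U_j\theta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:examples}
\begin{enumerate}[(i)]
\item If $\bfL=2$, all entries of $W_2$ are non-zero, and the sets $\{z_{1,i}=0\}$ are distinct hyperplanes meeting $(0,1)^d$, then $\theta$ is regular.
\item For every $\bfL\ge2$ the architecture $(1,2,\dots,2,1)$ has a regular $\theta$ such that $f_\theta$ maps $[0,1]$ into $[\frac14,\frac34]$ and is not affine there.
\end{enumerate}
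\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In (i) conditions (a) and (b) are clear. Let $v$ be as in (c) and use the notation of Section~\ref{sec:shallow}. Across the $i$-th hyperplane the affine pieces of $\ip{g(\theta,\cdot)}v$ differ by $\ip{v_{a_i}w_i+a_iv_{w_i}}{(x,1)}$. This function must vanish identically, so $(v_{w_i},v_{a_i})$ is a multiple of $(w_i,-a_i)$. It then follows that $v_b=0$, which proves (c).

For (ii) let $\Phi(y)=6\max\{1+y,0\}+4\max\{1-y,0\}-10$. This function has the slopes $-4,2,6$, maps integers to even integers, and maps both $(-2,-1)$ and $(-1,1)$ onto $(-2,2)$. Define the network by
\[
y_0=4x-2,\qquad z_k=(1+y_{k-1},\,1-y_{k-1}),\qquad y_k=6h_{k,1}+4h_{k,2}-10=\Phi(y_{k-1})
\]
for $1\le k<\bfL$ and by $f_\theta=\frac12+ty_{\bfL-1}$ with a small $t>0$. Every $y_k$ attains all values in $(-2,2)$ and has non-zero slopes. This yields (a) and (b). It also shows that $f_\theta$ is neither constant nor injective, hence not affine.

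Let $v$ be as in (c) and suppose that $v$ vanishes in the layers below a hidden layer $k$. At a zero $x$ of $z_{k,i}$ no other preactivation vanishes, by parity. The jump of $\ip{g(\theta,\cdot)}v$ at $x$ is therefore a non-zero multiple of $\ip{v_{k,i}}{(h_{k-1}(x),1)}$, where $v_{k,i}$ collects the components at the incoming parameters of the neuron. For $k=1$ there is one such zero in $(0,1)$, and for $k\ge2$ there are two with different values of $h_{k-1}$. In both cases $v_{k,i}$ must be a multiple of the incoming parameter vector. After subtracting multiples of the $U_j\theta$ we may thus assume that $v$ vanishes in layer $k$ as well. In the end only the output layer remains. There $v$ vanishes because $1,h_{\bfL-1,1},h_{\bfL-1,2}$ are linearly independent.
\end{proof}

\subsection{Exit probabilities}

\begin{proposition}\label{prop:stable}
Assume that $\cE=f_\vartheta$ on $[0,1]^d$ for a regular $\vartheta$. Then $\vartheta$ has a rescaling $\theta^*$ with the following property. For every neighbourhood $\mathcal V$ of $\theta^*$ there are a neighbourhood $\cU$ of $\theta^*$ and $c>0$ such that for $\Theta_0\in\cU$, all non-increasing $(\gamma_n)\subseteq(0,c]$, and all $N\in\N$
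\[
\P(\exists\,n\le N\colon\Theta_n\notin\mathcal V)\le2\sum_{n=1}^N\exp(-c/\gamma_n).
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:stable}]
\emph{Step 1: the rescaling.} Let
\[
\Sigma(u)=\E\bigl[(Y-\cE(X))^2\,\|e^{-U(u)}g(\vartheta,X)\|^2\bigr].
\]
This is a non-negative combination of exponentials of linear forms. By (b) it contains for every hidden neuron $j$ the term $e^{-2u_j}$ with a positive coefficient. Where the bias component of $j$ is non-zero, the neuron is active and the bias component of some neuron $j'$ in the next layer is non-zero. So $\Sigma$ also contains a term $e^{2(u_j-u_{j'})}$ with a positive coefficient, where $u_{j'}=0$ for the output neuron. Hence $\Sigma$ is coercive and has a positive definite Hessian. Rescalings preserve regularity, so we may assume that $\Sigma$ is minimal at $u=0$, and we put $\theta^*=\vartheta$.

By (a) every hidden neuron has a non-zero incoming parameter. Induction over the layers then shows that the vectors $U_j\theta^*$ are linearly independent. Let $\mathsf M$ be their Gram matrix. By the inverse function theorem every $\theta$ near $\theta^*$ can be written as $\theta=e^{U(u)}(\theta^*+v)$ with $v$ orthogonal to all $U_j\theta^*$, where $(u,v)$ depends smoothly on $\theta$. Let
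\[
\phi(\theta)=\tfrac12\|v\|^2,\qquad\psi(\theta)=\tfrac12\ip{D(\theta)-D(\theta^*)}{\mathsf M^{-1}(D(\theta)-D(\theta^*))}.
\]
Near $\theta^*$ the clipping is inactive. A step with learning rate $\gamma$ thus leads to $\theta'=\theta-\gamma G(\theta)$ with the bounded random vector $G(\theta)=\frac2\bfJ\sum_j(f_\theta(X_j)-Y_j)g(\theta,X_j)$.

\emph{Step 2: two drift estimates.} As $\theta\to\theta^*$ we have $\nabla\phi(\theta)=v+o(\|v\|)$. By (a) and dominated convergence we also have, in $L^2(\P_X)$,
\[
g(\theta,\cdot)\to g(\theta^*,\cdot)\qquad\text{and}\qquad f_\theta-\cE=f_{\theta^*+v}-f_{\theta^*}=\ip{g(\theta^*,\cdot)}v+o(\|v\|).
\]
Hence $\ip{\nabla\phi(\theta)}{\E[G(\theta)]}=2\E[\ip{g(\theta^*,X)}v^2]+o(\|v\|^2)$. Condition (c) now implies near $\theta^*$ that
\begin{equation}\label{eq:phi}
\E[\phi(\theta')]-\phi(\theta)\le-c\gamma\phi(\theta)+C\gamma^2,\qquad|\phi(\theta')-\phi(\theta)|\le C\gamma.
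\end{equation}
Lemma~\ref{lem:balance} gives $D(\theta')=D(\theta)+\gamma^2D(G(\theta))$. With $\chi(\theta)=\ip{\mathsf M^{-1}(D(\theta)-D(\theta^*))}{\E[D(G(\theta))]}$ we obtain
\begin{equation}\label{eq:psi}
\E[\psi(\theta')]-\psi(\theta)\le\gamma^2\chi(\theta)+C\gamma^4,\qquad|\psi(\theta')-\psi(\theta)|\le C\gamma^2.
\end{equation}
If $v=0$, the summands of $G(\theta)$ are independent and centred, so that $\E[D(G(\theta))]=-\bfJ^{-1}\nabla\Sigma(u)$. In this case also $D(\theta)-D(\theta^*)=\mathsf Mu+O(\|u\|^2)$, and therefore
\[
\chi(\theta)=-\bfJ^{-1}\ip u{\nabla^2\Sigma(0)u}+O(\|u\|^3).
\]
By (a) the function $\chi$ is continuous at all points with $v=0$.

\emph{Step 3: the exit estimate.} Choose a closed ball $\cB\subseteq\mathcal V$ centred at $\theta^*$ on which \eqref{eq:phi} and \eqref{eq:psi} hold for small $\gamma$ and such that $\psi>0>\chi$ on $(\cB\cap\{\phi=0\})\setminus\{\theta^*\}$. By compactness we can choose first $t_2>0$ and then $t_1>0$ such that
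\[
\cZ=\{\theta\in\cB\colon\phi(\theta)\le3t_1,\ \psi(\theta)\le3t_2\}
\]
lies in the interior of $\cB$ and $\chi\le-c$ on $\cZ\cap\{\psi\ge t_2\}$. Let $\cU=\{\theta\in\cB\colon\phi<t_1,\ \psi<t_2\}$, $\Psi_1=\phi/t_1$, and $\Psi_2=\psi/t_2$.

Let $\gamma_1$ be small and $i\in\{1,2\}$. On $\cZ\cap\{\Psi_i\ge1\}$ the increment of $\Psi_i$ in step $k$ has modulus at most $C\gamma_k^i$ and mean at most $-c\gamma_k^i$. Since $e^t\le1+t+t^2$ for $|t|\le1$ and the learning rates do not increase, there is $\lambda>0$ such that for every $n$ the process $(\exp(\lambda\Psi_i(\Theta_k)/\gamma_n))_{k\ge n}$, stopped on leaving $\cZ\cap\{\Psi_i\ge1\}$, is a supermartingale.

Suppose that the iterates leave $\cZ$ by time $N$. The first iterate outside $\cZ$ lies in $\cB$, so $\Psi_i>3$ there for some $i$. Let $n-1$ be the last earlier time with $\Psi_i<1$. Then $\Psi_i(\Theta_n)\le2$, and the stopped process started at time $n$ reaches $\{\Psi_i>3\}$. For given $i$ and $n$ this has probability at most $\exp(-\lambda/\gamma_n)$ by the maximal inequality. Summing over $i$ and $n$ finishes the proof.
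\end{proof}

\section{Analysis of the lifetime}\label{sec:life}

We now combine Propositions~\ref{prop:shallow} and~\ref{prop:deep} with the fact that at most $\bfl_1$ neurons of the first layer can die. This gives the main result, Theorem~\ref{thm:main}, which allows an arbitrary initial distribution. Theorem~\ref{thm:intro} and its consequences follow.

\subsection{Bounds for general learning rates}

\begin{theorem}\label{thm:main}
Let $\cK\subseteq\R^\bfd$ be a compact set of exposed parameter vectors. Then there exist $C,\rho\in[1,\infty)$, with $\rho=1$ if $\bfL=2$, such that for every initial distribution, all non-increasing $(\gamma_n)\subseteq(0,1]$, and all $N\in\N$ the process \eqref{eq:sgd} satisfies
\[
\sum_{n=1}^N\P(\Theta_n\in\cK)\le\exp(C\gamma_N^{-\rho}).
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:shallow} and~\ref{prop:deep} and compactness, the bound in Definition~\ref{def:vuln} holds for all $\theta\in\cK$ with common constants $C_*,\gamma_*,\rho$, where $\rho=1$ if $\bfL=2$. Split $\{1,\dots,N\}$ into the intervals
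\[
I_0=\{n\colon\gamma_n\ge\gamma_*\},\qquad I_j=\{n\colon2^{-j}\gamma_*\le\gamma_n<2^{1-j}\gamma_*\},\quad j\in\N,
\]
and let $m_j=\lceil C_*(2^j/\gamma_*)^\rho\rceil$. If $n,n+m_j\in I_j$, then the Markov property and the monotonicity of $\nu(\Theta_n)$ give
\[
(\gamma_*/4)^{m_j}\,\P(\Theta_n\in\cK)\le\E[\nu(\Theta_{n+m_j})-\nu(\Theta_n)].
\]
The right hand sides sum over $n$ to at most $\bfl_1m_j$. Adding the last $m_j$ elements of $I_j$ yields
\[
\sum_{n\in I_j}\P(\Theta_n\in\cK)\le m_j+\bfl_1m_j(4/\gamma_*)^{m_j}\le\exp(C2^{j\rho}).
\]
A non-empty $I_j$ satisfies $2^j\le2/\gamma_N$. Summation over these $j$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $\varepsilon$ from Lemma~\ref{lem:exposed}. The set $\cK$ in \eqref{eq:K} is then compact and consists of exposed vectors. Lemma~\ref{lem:gradient} and Theorem~\ref{thm:main} give (i).

For (ii) take $\theta^*$ from Proposition~\ref{prop:stable} and let $B>\|\theta^*\|_\infty$. Then $\mathcal V=\cK$ is a neighbourhood of $\theta^*$, and $\Theta_0$ lies in the corresponding set $\cU$ with positive probability. Decreasing $c$ absorbs the factor $2$ in Proposition~\ref{prop:stable} and yields \eqref{eq:lower}.
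\end{proof}

\subsection{Constant and logarithmic learning rates}

In the following corollaries we assume the setting of Theorem~\ref{thm:intro} and use its constants $C,\rho,c$. The \emph{regular case} refers to the hypotheses of item (ii).

\begin{corollary}\label{cor:constant}
Let $\gamma_n=\gamma\in(0,1]$ for all $n$ and let $S_\infty=\sup_NS_N$. Then $\E[S_\infty]\le\exp(C\gamma^{-\rho})$. In the regular case it holds as $\gamma\to0$ that $\ln\ln\E[S_\infty]\asymp\ln(1/\gamma)$, and for $\bfL=2$ that $\ln\E[S_\infty]\asymp1/\gamma$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Let $N\to\infty$ in \eqref{eq:upper}, and take $N=\lfloor e^{c/\gamma}/2\rfloor$ in \eqref{eq:lower} to get $\E[S_\infty]\ge cN/2$.
\end{proof}

\begin{corollary}\label{cor:log}
Let $\alpha\ge0$, $\gamma>0$, and $\gamma_n=\min\{1,\gamma(\ln(n+2))^{-\alpha}\}$.
\begin{enumerate}[(i)]
\item If $\alpha<1/\rho$, or if $\alpha=1/\rho$ and $\gamma^\rho>C$, then $S_N/N\to0$ almost surely.
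\item In the regular case, if $\alpha\ge1$ and $\gamma\le c/2$, then $\P(\forall\,n\in\N\colon\Theta_n\in\cK)\ge c/2$.
\end{enumerate}
In particular, in the regular case with $\bfL=2$ both alternatives occur at $\alpha=1$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:log}]
In (i) the bound \eqref{eq:upper} gives $\E[S_N]=O(N^a)$ for some $a<1$. Hence $\sum_k2^{-k}S_{2^k}$ is almost surely finite. Since $S_N$ is non-decreasing, the claim follows. In (ii) we have $\sum_n\exp(-c/\gamma_n)\le\sum_n(n+2)^{-2}\le1/2$, and we let $N\to\infty$ in \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:checkpoints}
Let $K\in\N$ and let $(\Theta_{k,n})_{n\ge0}$, $k\in\{1,\dots,K\}$, be trajectories as in Theorem~\ref{thm:intro} with a constant learning rate. Then
\[
\lim_{n_0\to\infty}\P\bigl(\exists\,k\le K,\ n\ge n_0\colon\Theta_{k,n}\in\cK\bigr)=0.
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:checkpoints}]
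The probability is at most $K\sum_{n\ge n_0}\P(\Theta_{1,n}\in\cK)$, and the series converges by Corollary~\ref{cor:constant}.
\end{proof}

Consider finally the algorithm of \cite[Theorem~1.1]{JW} with data as in Theorem~\ref{thm:intro} and a learning rate in $(0,1]$. Since $\varepsilon$ does not depend on the architecture, we can fix the architecture, the sample size, and $K$ such that the error bound given there is below $\varepsilon/2$ for all $N$ and all $\bfN$ containing $0$. If instead $\min\bfN\to\infty$, then by Corollary~\ref{cor:checkpoints}, with probability tending to one, the algorithm has no candidate at all or returns a network with error above $\varepsilon$. Thus the bound can hold uniformly in the number of training steps only because early iterates are kept.

\end{document}
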